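# Learning with ℓᵖ-Graph: Sharp Limits on Relaxing ℓ⁰-Induced Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ⁰-graph of Yang et al. [1] represents each data point by as few other points as possible. On noiseless, continuously distributed data this representation is almost surely subspace-sparse, however much the subspaces overlap. We determine how far the ℓ⁰ penalty can be relaxed to an ℓᵖ penalty, $0<p\le1$, before this property is lost.

Draw $n$ unit vectors from each of finitely many fixed subspaces, none containing another, with densities bounded above and away from zero. We prove that the global ℓᵖ minimizers are subspace-sparse with probability tending to one, in every such model, if and only if $\limsup p\ln n\le1$. For each subspace dimension we also find the exact worst-case exponent of the number of errors when $p$ is of order $1/\ln n$; this worst case allows nested subspaces. Finally, we consider two perpendicular hyperplanes of large dimension $d$ with $d+1$ uniform points each. Errors appear at $p\sim2/(3d\ln d)$, and every point is affected beyond $p\sim2/(d\ln d)$.

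## 1. Introduction

Subspace clustering asks for a partition of data according to the linear subspaces that contain them. Sparse methods write each point as a combination of the others and use the coefficients as edge weights of a similarity graph. A representation is *subspace-sparse* if it uses only points from the subspace of the point represented.

For the ℓ¹ penalty, Elhamifar and Vidal [2] establish this property for independent subspaces, and for disjoint subspaces under further conditions. Soltanolkotabi and Candès [3] allow intersections when the affinity between subspaces is small. Yang et al. [1] show that the ℓ⁰ penalty needs only distinct subspaces, each with at least one more point than its dimension. Wang, Wang and Singh [4] give a deterministic analysis of the ℓ⁰ problem, and Yang and Li [5] treat noise.

The penalties $\sum_j|\alpha_j|^p$ with $0<p<1$ lie between these two cases, and [4] proposes exploring them for subspace clustering. For a fixed linear system, all sufficiently small $p$ give sparsest solutions [6, 7]. Recovery results based on restricted isometry, such as [8], do not apply here, since densely sampled subspaces contain nearly parallel points. To our knowledge, the range of $p$ that retains the guarantee of [1] has not been determined. We give three results.

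- **A Guarantee for Arbitrary Overlap.** For fixed non-nested subspaces and densities bounded above and away from zero, any $p\le1/\ln n$ gives subspace-sparse representations with high probability. For larger $p$ of the same order, we bound the number of errors by an explicit power of $n$.
- **Matching Lower Bounds.** That power is attained by a nested pair of subspaces. The constant $1$ cannot be increased, even for pairs of hyperplanes, once their dimension is large enough. Every fixed $p\in(0,1]$ already fails on two hyperplanes in $\mathbb R^4$.
- **Complete Failure at the Minimum Sample Size.** For two perpendicular hyperplanes of growing dimension $d$, with $d+1$ uniform points each, we locate the transitions from no errors to errors at every point. The ℓ⁰-graph makes no error on these data.

All results concern global minimizers on noiseless data. The failures are therefore caused by the penalty, and a better solver cannot remove them.

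Sections 2–4 state the results, and the supplement after the references contains the remaining proofs. We write $|\cdot|$ for the Euclidean norm. "With high probability" (w.h.p.) means with probability tending to one.

### 1.1 ℓ⁰-Graph and ℓᵖ-Graph

For a data matrix $X$ with columns $x_i$, the ℓᵖ-graph solves, for each $i$,

$$\min_\alpha\ \sum_j|\alpha_j|^p\quad\text{s.t.}\quad x_i=X\alpha,\ \ \alpha_i=0. \tag{1}$$

We call the objective the *cost*. The ℓ⁰-graph counts nonzero coefficients instead. For $0<p<1$, strict concavity on each orthant implies that every minimizer uses linearly independent points. For $p=1$, some minimizer does.

A *regular model* consists of finitely many subspaces of $\mathbb R^D$, each with a probability density on its unit sphere that is bounded above and away from zero. We draw $n$ points from each subspace, all independently. The model is fixed as $n\to\infty$, while $p=p_n\in(0,1]$ may vary.

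We study one subspace $S$ at a time and write $d=\dim S$. Points drawn from $S$ are *own* points, and the rest are *foreign*. We say that $S$ has *gap at least $c$* if

$$\dim(S+S')\ge d+c\quad\text{for every other subspace }S'.$$

We always assume gap at least $1$, meaning that $S$ contains no other subspace of the model.

An own point is *misrepresented* if some minimizer of (1) uses a foreign point. Let $W$ be the number of misrepresented own points. In our lower bounds, every minimizer for the points counted uses a foreign point.

**Table 1.** Conditions for subspace-sparse representation.

| Penalty | Subspaces | Data |
|---|---|---|
| ℓ¹ [2] | Independent, or disjoint with further conditions | Deterministic |
| ℓ¹ [3] | Small affinity | Uniform |
| ℓ⁰ [1] | Distinct | Continuous |
| ℓᵖ, $p\le1/\ln n$ (Theorem 4) | None contains another | Regular model, $n\to\infty$ |

## 2. ℓᵖ-Induced Sparse Subspace Clustering

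Suppose $p\ln n\to t<\infty$. A coefficient of size $n^{-a}$ then costs $e^{-ta}+o(1)$. Define

$$a_{m,j}=\sum_{i=1}^{j-1}\frac1{m-i}\quad(1\le j\le m),\qquad h_m=h_m(t)=\sum_{j=1}^m e^{-ta_{m,j}}.$$

Thus $h_1=1$ and $h_{m+1}=1+e^{-t/m}h_m$. For $m\ge2$, $c\ge1$ and $t>0$, put

$$b_{m,c}(t)=\frac c{m-1}+\frac{m+c-1}{t}\ln\frac{h_{m+c-1}}{h_{m-1}},\qquad \beta_{d,c}(t)=\min_{2\le m\le d}b_{m,c}(t). \tag{2}$$

Set $b_{m,c}(t)=\infty$ if $m=1$ or $t=0$. Otherwise, by the recursion, $b_{m,c}(t)$ is the solution $b$ of

$$1+e^{-t(1+b)/(m+c-1)}\,h_{m+c-1}=h_m. \tag{3}$$

Equation (3) has a simple interpretation. The right side is the cost of greedily representing a residual in $m$ remaining dimensions. On the left, a foreign point is chosen, which adds $c$ dimensions, but it is so well aligned with the residual that such a point exists only with probability $n^{-b}$.

**Theorem 1** (*ℓᵖ-Induced Subspace-Sparse Representation*). In a regular model, let $S$ have dimension $d\ge2$ and gap at least $c$. If $p\ln n\to t\in[0,\infty)$, then for every $b<\beta_{d,c}(t)$, w.h.p.

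$$W\le n^{1-b}.$$

In particular, $W=0$ w.h.p. when $\beta_{d,c}(t)>1$.

The exponent does not depend on the angles between the subspaces or on their number. It takes a simple form in large dimension.

**Proposition 1.** For $m\ge2$, the function $b_{m,c}$ decreases continuously and strictly from $\infty$ to $c/(m-1)$ on $(0,\infty)$. Moreover $b_{m,c}(t)>c/t$, and $b_{m,c}(t)\to c/t$ as $m\to\infty$.

For $0<t<\infty$, the fraction of misrepresented points is therefore w.h.p. at most $e^{-c/p}$.

## 3. Lower Bounds for ℓᵖ-Graph

**Theorem 2** (*Errors at the Critical Scale*). In a regular model, suppose that another subspace $S'$ satisfies $\dim(S+S')=d+c$ and $\dim(S\cap S')=m_0\ge2$. If $p\ln n\to t\in(0,\infty)$ and $\beta_{m_0,c}(t)<b<1$, then w.h.p.

$$W\ge n^{1-b}.$$

For a model consisting of $S\subset S'$ we have $m_0=d$, so the two theorems match:

$$W=n^{1-\beta_{d,c}(t)+o(1)}\quad\text{w.h.p., whenever }\beta_{d,c}(t)<1.$$

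Thus (2) is the exact worst-case exponent. For $d\ge c+2$, the worst-case threshold is $p=t_{d,c}/\ln n$, where $t_{d,c}$ is the unique root of $\beta_{d,c}(t)=1$. For example, $t_{3,1}\approx1.52$ and $t_{4,1}\approx1.33$. By Proposition 1, $t_{d,c}$ decreases to $c$ as $d\to\infty$.

For two hyperplanes of dimension $d\ge4$, there are w.h.p. no errors when $t<t_{d,1}$, and polynomially many when $t_{d-1,1}<t<\infty$. The next theorem covers larger $p$, including $p=1$.

**Theorem 3** (*Errors above the Critical Scale*). In a regular model, suppose that another subspace $S'$ has dimension $d$ and $\dim(S\cap S')=d-c\ge2$. If $p\ln n\to\infty$, then w.h.p. $W\ge n^{1-c/(d-1)-o(1)}$.

**Theorem 4** (*The Limit of Relaxation*). Fix $c\ge1$ and a sequence $p_n\in(0,1]$. The following are equivalent.

1. In every regular model whose subspaces all have gap at least $c$, w.h.p. no point is misrepresented.
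2. $\limsup p_n\ln n\le c$.

If statement 2 fails, then statement 1 fails for uniform data on two subspaces of equal dimension.

*Proof.* Assume statement 2. By passing to subsequences, we may suppose $p\ln n\to t\le c$. Then $\beta_{d,c}(t)>1$, so Theorem 1 handles every subspace of dimension at least two. A point on a one-dimensional subspace has an own representation of cost $1$. Any representation using a point off that line costs at least $\|\alpha\|_1^p>1$.

Conversely, take a subsequence along which $p\ln n\to t\in(c,\infty]$. Use two $d$-dimensional subspaces meeting in dimension $d-c$. If $t<\infty$, Proposition 1 gives $\beta_{d-c,c}(t)<1$ for large $d$, and Theorem 2 applies. If $t=\infty$, apply Theorem 3 with $d=c+2$. ∎

## 4. ℓᵖ-Graph with the Minimum Number of Samples

The errors found above affect a vanishing fraction of the data. The guarantee of [1] also holds with only $d+1$ points per subspace, and there the effect of relaxation is much larger.

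**Theorem 5** (*From No Errors to Errors Everywhere*). Let $S,S'\subset\mathbb R^{d+1}$ be hyperplanes with orthogonal normals. Draw $d+1$ independent uniform unit vectors from each. Let $d\to\infty$, with $p\in(0,1]$ and $p\,d\ln d\to s\in[0,\infty]$. Then w.h.p.

$$W=\begin{cases}0,&s<2/3,\\ d^{\,3/2-1/s+o(1)},&2/3<s<2,\\ d+1,&s>2.\end{cases}$$

## 5. Conclusion

In regular models with non-nested subspaces, the ℓ⁰ guarantee for arbitrary overlap extends w.h.p. to ℓᵖ exactly up to $p=(1+o(1))/\ln n$. With the minimum number of samples in high dimension, even $p=1/d$ can misrepresent every point. For a given non-nested arrangement of fixed dimension, Theorems 1 and 2 only bracket the error exponent, and we leave its exact value open.

## References

[1] Y. Yang et al. Learning with ℓ⁰-graph: ℓ⁰-induced sparse subspace clustering. arXiv:1510.08520, 2015.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

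[3] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[4] Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. arXiv:1504.01046.

[5] Y. Yang and P. Li. Noisy ℓ⁰-sparse subspace clustering on dimensionality reduced data. arXiv:2206.11079.

[6] G. Fung and O. Mangasarian. Equivalence of minimal ℓ₀- and ℓₚ-norm solutions of linear equalities, inequalities and linear programs for sufficiently small p. *J. Optim. Theory Appl.*, 2011.

[7] J. Peng, S. Yue, and H. Li. NP/CMP equivalence: A phenomenon hidden among sparsity models l₀ minimization and lₚ minimization for information processing. *IEEE Trans. Inf. Theory*, 2015.

[8] R. Chartrand and V. Staneva. Restricted isometry properties and nonconvex compressive sensing. *Inverse Problems*, 2008.

[9] E. Dyer, A. Sankaranarayanan, and R. Baraniuk. Greedy feature selection for subspace clustering. *JMLR*, 2013.

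[10] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 1985.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[12] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Supplement: Proofs

Let $\operatorname{own}(x)$ be the least cost of representing $x$ by other own points. The symbols $C$ and $\Lambda$ denote a constant and a fixed power of $\ln n$; both may change between occurrences. We write $A\lesssim B$ for $A\le n^{o(1)}B$. When $p\ln n$ is bounded, factors $n^{o(1)}$ in the coefficients change costs by a factor $1+o(1)$. Merging repeated points never increases the cost.

We use three standard facts.

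- **(F1)** Multiplying each data point by an independent uniform number in $[1,2]$ gives it a bounded, compactly supported density on its subspace. Coefficients and residuals change by a factor of at most two.
- **(F2)** For a fixed nonzero polynomial $P$ of degree $q$ in a random vector with such a density, $\Pr(|P|\le\epsilon)\le C\epsilon^{1/q}$ [12].
- **(F3)** The events that an i.i.d. sample hits given disjoint sets are pairwise negatively correlated. If the expected number of sets hit tends to infinity, Chebyshev's inequality shows that w.h.p. at least half that number are hit.

Covering arguments for greedy selection in subspace clustering appear in [9]. Lemma 3 bounds the first moment of every prefix of a representation, an idea familiar from the generalized random energy model [10].

### A. Proof of Proposition 1

The limits in $t$ follow from $h_j(0)=j$ and $h_j(\infty)=1$.

The derivative of $t^{-1}\ln h_j$ is $-H_j/t^2$, where $H_j$ is the entropy of the decreasing probability vector $(e^{-ta_{j,i}}/h_j)_i$. Its successive ratios $e^{-t/(j-i)}$ increase with $j$. Hence the vector for $j$ strictly majorizes the vector for $j+1$, and $H_j<H_{j+1}$. By (2), $b_{m,c}$ is strictly decreasing.

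Put $g_j=h_{j+1}-1$ and $r_j=g_j/j$. The recursion $g_j=e^{-t/j}(1+g_{j-1})$ gives

$$r_j=\theta_jr_{j-1}+(1-\theta_j)r_j^*,\qquad \theta_j=e^{-t/j}(1-1/j),\qquad r_j^*=\frac1{1+j(e^{t/j}-1)}.$$

Here $r_1=r_1^*$, the sequence $r_j^*$ increases to $1/(1+t)$, and $\prod_{j\ge2}\theta_j=0$. So $r_j$ increases to $1/(1+t)$. With $j=m-1$,

$$t\,b_{m,c}=(j+c)\ln(g_{j+c}/g_j)\ge(j+c)\ln(1+c/j)>c.$$

Finally, $j\ln(g_j/g_{j-1})=j\ln(1+1/g_{j-1})-t\to1$, so $t\,b_{m,c}\to c$. ∎

### B. Four Lemmas

**Lemma 1** (*Greedy representation*). Draw $\Theta(n)$ points from a subspace $T$ of a regular model. W.h.p. the following holds, even after any one point is deleted. For every subspace $V\subset T$ of codimension $m\ge1$, every $y\in T$ and every $0\le k\le m$, there are sample points $x_1,\dots,x_k$ and coefficients satisfying

$$|\alpha_j|\le\Lambda|y|n^{-a_{m,j}},\qquad \operatorname{dist}\Big(y-\sum_{j\le k}\alpha_jx_j,\ V\Big)\le\Lambda|y|n^{-a_{m,k+1}},$$

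where $a_{m,m+1}=\infty$.

*Proof.* Put $\rho_1=0$, and $\rho_m=(\ln^2n/n)^{1/(m-1)}$ for $m\ge2$. For a unit vector $u\in T\cap V^\perp$, the set

$$\{z:\ \langle z,u\rangle\ge1/2,\ \operatorname{dist}(z,V+\mathbb Ru)\le\rho_m\} \tag{4}$$

has probability at least $\ln^2n/(Cn)$. These sets are semialgebraic of bounded complexity, so they have bounded VC dimension. Apply the ε-net theorem [11] to each half of the sample. W.h.p. every set (4) contains two sample points.

We induct on $k$. The cases $k=0$ and $y\in V$ are trivial. Otherwise, let $u$ be the direction of the projection of $y$ onto $V^\perp$, and pick $x_1$ in (4). For some $|\alpha|\le2|y|$, we have $y-\alpha x_1\in y_1+V$ with $|y_1|\le2\rho_m|y|$. This settles $k=1$.

For $k\ge2$, apply the induction hypothesis to $y_1$ and $V+\mathbb Rx_1$, using $a_{m,j}=1/(m-1)+a_{m-1,j-1}$. The part left in $V+\mathbb Rx_1$ has norm at most $\Lambda|y_1|$. Since $\operatorname{dist}(x_1,V)\ge1/2$, it changes the coefficient of $x_1$ by at most $\Lambda|y|$. ∎

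The next lemma completes a partial representation, even an ill-conditioned one.

**Lemma 2** (*Completion*). Assume $p\ln n\to t<\infty$ and the event of Lemma 1 for $S$. Suppose an own point satisfies $x=\sum_{j\le k}\alpha_jx_j+y$, where $k<d$ and the $x_j$ are other own points. If $|\alpha_j|\le A_j$ and $|y|\le\epsilon\le\min_jA_j$, with $\epsilon>0$, then

$$\operatorname{own}(x)\le(1+o(1))\Big(\sum_{j\le k}A_j^p+\epsilon^ph_{d-k}\Big).$$

*Proof.* We induct on $k$. Lemma 1 gives the case $k=0$. Write $\|v\|_A=\max_j|v_j|/A_j$.

Suppose some $v$ has $\|v\|_A=1$ and $|\sum v_jx_j|\le\epsilon$. Choose $i$ with $|v_i|=A_i$, and subtract $(\alpha_i/v_i)v$ from $\alpha$. This removes $x_i$ and at most doubles the other bounds. The induction hypothesis gives the claim, because $\epsilon^ph_{d-k+1}\le A_i^p+\epsilon^ph_{d-k}$.

Otherwise $|\sum v_jx_j|\ge\epsilon\|v\|_A$ for all $v$, so the $x_j$ are independent. Lemma 1, applied to their span, gives $y=y'+\sum v_jx_j$. Here $|y'|\le\Lambda\epsilon$, and $y'$ has a representation of cost at most $(1+o(1))\epsilon^ph_{d-k}$. It follows that $\|v\|_A\le\Lambda$, which proves the claim. ∎

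Let $S$ have gap at least $c$. Consider a representation of an own point $x$ by linearly independent points, ordered so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$, and pad it with zeros. Note that $|\alpha_1|\ge1/D$.

Let $l$ be the position of its first foreign point, with $l=\infty$ if there is none. If $l$ is finite then $l\le d$, since $d$ independent own points already span $S$. Define

$$\xi_1=0,\qquad \xi_j=\max(0,-\log_n|\alpha_j|)\ \ (j\ge2),\qquad w_j=\begin{cases}d-j,&j<l,\\ d+c-j,&j\ge l,\end{cases}$$

and

$$\Phi_k=\sum_{j\le k}w_j(\xi_{j+1}-\xi_j)=\sum_{j\le k}\xi_j+(d-k)\xi_{k+1}+c\,(\xi_{k+1}-\xi_l)\mathbf 1_{l\le k}. \tag{5}$$

The index ranges over $k<d$ if $l=\infty$, and over $k<d+c$ otherwise. All weights used are at least $1$. We set $\Phi_k=\infty$ if $\alpha_{k+1}=0$.

Call $x$ *$b$-lucky* if some such representation has $\Phi_k>k+b$ for some $k$.

**Lemma 3** (*Counting*). For fixed $b>0$, w.h.p. the number of $b$-lucky points is $\lesssim n^{1-b}$.

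*Proof.* Use (F1) throughout. The Gram determinant of a tuple of at most $D$ points is one of finitely many polynomials. By (F2) and a union bound, w.h.p. every nonzero such determinant is at least $n^{-C}$. We may therefore consider only coefficients of size at most $n^C$.

For a lucky point, take the least $k$ with $\Phi_k>k+b$. Decrease $\xi_{k+1}$ until $\Phi_k=k+b$, and put $\epsilon=n^{-\xi_{k+1}}$. Then $\xi_k<\xi_{k+1}\le k+b$, and

$$\Big|x-\sum_{j\le k}\alpha_jx_j\Big|\le D\epsilon. \tag{6}$$

Fix the indices of these $k+1$ points, the dyadic size of $\epsilon$, and the dyadic sizes $A_1\ge\dots\ge A_k$ of the coefficients. There are at most $\Lambda n^{k+1}$ choices. Since $\epsilon\le CA_j$, we may round $\alpha$ to one of $C\prod_j(A_j/\epsilon)$ vectors, changing the constant in (6).

Fix a rounded vector, and give $x$ the size $A_0=1$. List the $k+1$ points by decreasing size. Let $\Delta_j$ be the dimension that the subspace of point $j$ adds to the sum of the preceding subspaces.

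Expose the points from last to first. When point $j$ is exposed, project (6) orthogonally to the preceding subspaces. This confines a rank-$\Delta_j$ image of that point to a ball of radius $C\epsilon/A_j$. Summing over rounded vectors bounds the probability by

$$C\prod_{j=1}^k\frac{A_j}\epsilon\ \prod_{j=0}^k\Big(\frac\epsilon{A_j}\Big)^{\Delta_j}. \tag{7}$$

The points with $A_j>1$ precede $x$ and are linearly independent. Their partial sums therefore satisfy $\Delta_1+\dots+\Delta_i\ge i$. Summation by parts gives $\prod_{A_j>1}A_j^{1-\Delta_j}\le1$. So we may replace each $A_j$ in (7) by $\bar A_j=\min(A_j,1)$.

In the second product, counted with multiplicity, every factor is now at most $C$, and at least $d$ factors equal $\epsilon$. If $l\le k$, the gap condition provides at least $c$ further factors that are at most $\epsilon/\bar A_l$. By (5), the probability is at most $Cn^{-\Phi_k}=Cn^{-k-b}$. Sum over the choices and apply Markov's inequality. ∎

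**Lemma 4** (*Optimization*). Let $1\le m\le q$, $c\ge0$ and $t,b\ge0$. Let $w=(q-1,\dots,m,\ m+c-1,\dots,1)$, where the first segment is empty if $m=q$. For $\gamma\ge0$, put

$$F(\gamma)=\sum_{j=1}^{q+c}\exp\Big(-t\sum_{i<j}\frac{\gamma_i}{w_i}\Big),\qquad s_j=\sum_{i\le j}(\gamma_i-1).$$

Suppose $s_j\le b$ for all $j$.

1. If $c=0$, then $F(\gamma)\ge h_q-tb$.
2. If $c\ge1$, $b<b_{m,c}(t)$, and $s_j\le0$ for $j\le q-m$, then $F(\gamma)\ge h_q+\eta$, where $\eta>0$ does not depend on $\gamma$.

*Proof.* For a reference vector $\gamma^*$, let $F_j$ be the terms of $F(\gamma^*)$ and $s_j^*$ its partial sums. Put $\lambda_i=(t/w_i)\sum_{j>i}F_j$ and $\lambda_{q+c}=0$. Convexity and summation by parts give

$$F(\gamma)\ge F(\gamma^*)+\sum_i(\lambda_i-\lambda_{i+1})(s_i^*-s_i). \tag{8}$$

For part 1, take $\gamma^*=(1,\dots,1)$, so that $F(\gamma^*)=h_q$. Each $\lambda_i$ is $t$ times the mean of the last $w_i$ terms. Hence the $\lambda_i$ are nonincreasing and at most $t$, and (8) gives the claim.

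For part 2, the case $t=0$ is immediate. If $m=1$, the first $q$ terms sum to at least $h_q$ by part 1, and the next term is at least $e^{-t(q+b)}$.

Otherwise let $l=q-m+1$. Take $\gamma_l^*=1+b_{m,c}$, with all other entries equal to $1$. By (3), $\sum_{j\ge l}F_j=F_lh_m$. Thus $F(\gamma^*)=h_q$, and $\lambda_1,\dots,\lambda_{l-1}$ are as in part 1. For $i\ge l$, the $\lambda_i$ are again $t$ times tail means. If $l>1$, then

$$\lambda_{l-1}=\frac{tF_lh_m}{m}\ge\frac{tF_l(h_m-1)}{m+c-1}=\lambda_l.$$

The whole sequence is therefore nonincreasing, and (8) gives $F(\gamma)\ge h_q+\lambda_l(b_{m,c}-b)$. ∎

### C. Proof of Theorem 1

Fix $0<b<\beta_{d,c}(t)$, and assume the event of Lemma 1. We show that for large $n$ every misrepresented point is $b$-lucky. Since $b$ is arbitrary, Lemma 3 then proves the theorem.

Suppose $x$ is not $b$-lucky, and a minimizer $\alpha$ has its first foreign point at position $l\le d$. Then $\xi_1,\dots,\xi_{d+c}$ are at most $d+c+b$. Choose $k\in\{0,\dots,l-1\}$ to maximize $\Phi_k-k$, where $\Phi_0=0$.

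Put $\gamma_i=w_{k+i}(\xi_{k+i+1}-\xi_{k+i})$. By the choice of $k$, the partial sums of $\gamma_i-1$ are nonpositive through index $l-1-k$. All of them are at most $b$, since $\Phi_k-k\ge0$. Apply Lemma 4(2) with $q=d-k$ and $m=d-l+1$:

$$\sum_j|\alpha_j|^p\ge\sum_{j\le k}|\alpha_j|^p+e^{-t\xi_{k+1}}(h_{d-k}+\eta)-o(1). \tag{9}$$

If $k\ge1$, then $\Phi_k\ge k$ forces $\xi_{k+1}>0$, so $|\alpha_{k+1}|=n^{-\xi_{k+1}}$. The residual after $k$ terms thus has norm at most $\epsilon=Dn^{-\xi_{k+1}}$. This also holds for $k=0$. The first $k$ points are own points, so Lemma 2 with $A_j=D|\alpha_j|$ gives

$$\operatorname{own}(x)\le(1+o(1))\Big(\sum_{j\le k}|\alpha_j|^p+e^{-t\xi_{k+1}}h_{d-k}\Big). \tag{10}$$

The cost of $\alpha$ is at most $h_d+o(1)$ by Lemma 1, so the error in (10) is an additive $o(1)$. As $\xi_{k+1}$ is bounded, (9) and (10) contradict the optimality of $\alpha$. ∎

### D. Proof of Theorem 2

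Choose $2\le m\le m_0$ with $b_{m,c}(t)<b$. It suffices to prove $W\gtrsim n^{1-b}$, since $b$ can be decreased slightly. Put

$$k=d-m,\quad a_j=a_{d,j},\quad \epsilon=n^{-a_{k+1}},\quad \delta=n^{-(1+b)/(m+c-1)},\quad \kappa=e^{-\sqrt{\ln n}}.$$

We have the identity $\sum_{j\le k}a_j+ma_{k+1}=k$. Fix an $m$-dimensional subspace $I\subset S\cap S'$ with an orthonormal basis.

We use the following volume bound. For fixed unit vectors $v_1,\dots,v_q$ and numbers $A_j\ge r$, a random own point lies within $r$ of $\{\sum\alpha_jv_j:|\alpha_j|\le A_j\}$ with probability at most

$$Cr^{d-q}\prod_jA_j. \tag{11}$$

This follows from (F1) by covering that set with $C\prod_j(A_j/r)$ balls of radius $r$.

*Step 1: an own prefix.* Split the own sample into a dictionary half and a test half. By Lemma 1, w.h.p. every unit $x\in S$ has a tuple of dictionary points with

$$x=\sum_{j\le k}\alpha_jx_j+y,\qquad|\alpha_j|\le\Lambda n^{-a_j},\qquad|y|\le\Lambda\epsilon.$$

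Assign to $x$ the first such tuple in a fixed order. By (11), each tuple is assigned to a set of probability at most $\Lambda n^{-k}$.

Call $x$ *transversal* if its tuple, together with the basis of $I$, has determinant at least $\kappa$ in absolute value within $S$. This always holds if $k=0$. Otherwise, by (F2), the expected number of tuples failing the condition is $O(n^k\kappa^{1/d}+n^{k-1})$. Hence w.h.p. all but $o(n)$ test points are transversal.

For transversal $x$, let $V$ be the span of its tuple, so that $S=V\oplus I$. Move the $V$-component of $y$ into the coefficients. By Cramer's rule we now have

$$y=|y|z_0,\qquad z_0\in I,\quad |z_0|=1,\qquad |y|\lesssim\epsilon,\qquad|\alpha_j|\lesssim n^{-a_j}.$$

Also $\operatorname{dist}(z_0,V)\ge\kappa$. Since $V+S'=S+S'$, the subspace $V\cap S'$ has codimension $m+c$ in $S'$.

*Step 2: a cheaper foreign completion.* Let $N(x)$ be the set of unit vectors of $S'$ of the form

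$$z=\theta z_0+v+r,\qquad \tfrac12\le\theta\le2,\quad v\in V\cap S',\quad|v|\le1,\quad|r|\le\delta.$$

Taking $r$ orthogonal to $(V\cap S')+\mathbb Rz_0$ shows that $N(x)$ has probability at least $\kappa\delta^{m+c-1}/C\gtrsim n^{-1-b}$. Set $N(x)=\emptyset$ if $x$ is not transversal.

For $z\in N(x)$, substituting for $z_0$ gives

$$x=\sum_{j\le k}\alpha_j'x_j+\alpha'z+y',\qquad|\alpha_j'|\lesssim n^{-a_j},\quad|\alpha'|\lesssim\epsilon,\quad y'\in S',\quad|y'|\lesssim\epsilon\delta. \tag{12}$$

Suppose $z$ is a data point. Apply Lemma 1 in $S'$ to $y'$ and the subspace $(V\cap S')+\mathbb Rz$, which has codimension $m+c-1$. The remainder has norm $\lesssim\epsilon\delta$. It can be absorbed into the coefficients of (12), because $x_1,\dots,x_k,z$ span volume at least $\kappa^2/4$. The resulting cost is at most

$$\sum_{j\le k}e^{-ta_j}+e^{-ta_{k+1}}\Big(1+e^{-t(1+b)/(m+c-1)}h_{m+c-1}\Big)+o(1).$$

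By (3) and $b>b_{m,c}$, this equals $h_d-\eta+o(1)$ for a constant $\eta>0$.

In contrast, Lemmas 3 and 4(1), applied with a small positive parameter, show that w.h.p. all but $o(n)$ own points have $\operatorname{own}(x)\ge h_d-\eta/2$. Such a test point is misrepresented whenever the sample from $S'$ hits $N(x)$.

*Step 3: many sets are hit.* Condition on the dictionary half and fix $z$. By (11) and (12), summed over tuples, a random test point satisfies

$$\Pr_x\big(z\in N(x)\big)\lesssim n^k\Big(\prod_{j\le k}n^{-a_j}\Big)\epsilon(\epsilon\delta)^{m-1}=\delta^{m-1}.$$

Proposition 1 gives $b>c/(m-1)$, so $\delta^{m-1}=n^{-1-\sigma}$ for some $\sigma>0$. For each transversal test point $x$, the expected fraction of $N(x)$ covered by the sets of other test points is therefore $o(1)$.

Thus w.h.p. at least $n/4$ test points satisfy $\operatorname{own}(x)\ge h_d-\eta/2$ and have pairwise disjoint subsets of their sets $N(x)$, each of probability $\gtrsim n^{-1-b}$. These subsets depend only on the own sample. Each is hit by the sample from $S'$ with probability $\gtrsim n^{-b}$. Now (F3) gives $W\gtrsim n^{1-b}$. ∎

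### E. Proof of Theorem 3

Fix a small $\sigma>0$, and put $\epsilon=n^{-1/(d-1)-\sigma}$ and $\delta=n^{-4\sigma}\epsilon$. Call an own point $x$ *isolated* if every other own point is at distance at least $\epsilon$ from $\mathbb Rx$. Given $x$, this has probability $1-o(1)$.

W.h.p., therefore, $\Omega(n\delta^c)$ isolated points $x$ lie within $\delta$ of a unit vector $f=f(x)\in S\cap S'$. The caps of radius $\delta$ about these vectors in the sphere of $S'$ are disjoint. By (F3), w.h.p.

$$\Omega(n^2\delta^{c+d-1})=n^{1-c/(d-1)-O(\sigma)}$$

of the caps contain a foreign point $z$. We show that each corresponding $x$ is misrepresented. Letting $\sigma\to0$ then proves the theorem.

Take a cheapest own representation $\alpha$ with at most $d$ terms, and absorb signs into the points. Put $L=\|\alpha\|_1$ and $\pi=\alpha/L$, sorted decreasingly, and let $u=\pi_2\le1/2$. Taking inner products with $x$ gives

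$$\sum_j\pi_j|x_j-x|^2=2(1-1/L)\le2(L-1).$$

Projecting onto $x^\perp$, and using isolation and Cauchy–Schwarz, gives

$$\epsilon/d\le\sum_{j\ge2}\pi_j|x_j-x|\le\min\big\{2du,\ \sqrt{2du(L-1)}\big\}.$$

Hence $u\ge\epsilon/C$ and $L-1\ge\epsilon^2/(Cu)$.

Put $\theta=n^{-3\sigma}u$, which is at least $\delta$ for large $n$. Then

$$x=(1-2\theta)z+\theta y+\theta y',\qquad y=f+\frac{x-f}\theta\in S,\qquad y'=f+\frac{(1-2\theta)(f-z)}\theta\in S'.$$

Expanding squares shows that $|y|,|y'|\le1+\delta^2/\theta^2$.

By (4) with $V=0$, w.h.p. each of the two samples, with $x$ removed, has covering radius at most $\rho=n^{-1/(d-1)+o(1)}$. Its symmetric convex hull then contains the ball of radius $1-\rho^2/2$ in its subspace. So each of $y,y'$ is a combination of at most $d$ points, with ℓ¹ norm at most $1+\rho^2$ times its length.

This represents $x$ by at most $2d+1$ terms, whose absolute coefficients sum to

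$$1\le L'\le1+2\delta^2/\theta+4\theta\rho^2=1+o(\epsilon^2/u)<L.$$

Let $\pi'$ be their normalized absolute values. The weight of the first term is $1-u'$, with $u'\le5\theta$.

With $\psi(v)=v^p-v$, the two costs are $L^p(1+\sum\psi(\pi_j))$ and at most $L'^p(1+\sum\psi(\pi_j'))$. If $p=1$ we are done. Otherwise, write any $0<v\le5\theta$ as $v=ue^{-r}$, with $r\ge2\sigma\ln n$. Then

$$\frac{\psi(v)}{\psi(u)}=e^{-pr}\frac{1-v^{1-p}}{1-u^{1-p}}\le\begin{cases}4e^{-pr},&p\le1/2,\\ (1+2r)e^{-r/2},&p>1/2.\end{cases}$$

Both bounds tend to zero uniformly. Also $\psi(1-u')\le(1-p)u'\le\psi(u')$. Therefore $\sum\psi(\pi_j')\le\psi(u)\le\sum\psi(\pi_j)$, and the new representation is strictly cheaper than every own representation. ∎

### F. Proof of Theorem 5

Rescale the points to independent standard Gaussian vectors in their hyperplanes. W.h.p. all lengths are within a factor two of one another, so every cost changes by a factor in $[2^{-p},2^p]$. We absorb this into factors $C^{\pm p}$, where $C$ is now an absolute constant.

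In suitable coordinates, the data matrix has three independent parts: a standard Gaussian matrix $G$ with $d-1$ rows, a Gaussian row $a$ supported on the own columns, and a Gaussian row $a'$ supported on the foreign columns.

*Own representations.* By rotation invariance, the unique relation among the own points is spanned by a standard Gaussian vector $g\in\mathbb R^{d+1}$. The only own representation of $x_i$ costs $\sum_{j\ne i}|g_j/g_i|^p$. W.h.p., for every $i$, the geometric and arithmetic means of $(|g_j|)_{j\ne i}$ lie in $[1/C,C]$. The power mean inequality gives

$$C^{-p}d\,|g_i|^{-p}\le\operatorname{own}(x_i)\le C^pd\,|g_i|^{-p}. \tag{13}$$

*An upper bound on the optimum.* Delete column $i$. By standard Gaussian matrix and random projection estimates [13], the following hold with probability $1-e^{-\Omega(d)}$:

- The singular values of the $(d-1)\times(2d+1)$ matrix $G$, and the lengths of the orthogonal rows $a,a'$, lie in $[\sqrt d/C,\,C\sqrt d]$.
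- Projection onto $\ker G$, a uniform subspace of dimension $d+2$, shrinks no vector of $\operatorname{span}(a,a')$ by more than a factor two.

The remaining data matrix then has least singular value at least $\sqrt d/C$. So $x_i$ has a representation with $\|\alpha\|_2\le C$, and hence $\|\alpha\|_1\le C\sqrt d$. Some ℓ¹ minimizer has at most $d+1$ terms. By concavity, w.h.p. for all $i$ the optimal cost is at most

$$(d+1)(C/\sqrt d)^p. \tag{14}$$

*A lower bound for foreign representations.* We need this only for finite $s$, so assume $p<1$. The support of a minimizer that uses a foreign point forms, with $x_i$, a minimal dependent set. Almost surely, the rows $a,a'$ force this set to contain at least two points from each hyperplane. Its relation lies in $\{a,a'\}^\perp$ and is annihilated by $d-1$ independent Gaussian rows. So the set almost surely has $d+2$ points.

Fix a set of $d+2$ points with at least two from each hyperplane. Given $a,a'$, its relation is spanned by a standard Gaussian vector $v$ in $\{a,a'\}^\perp$. Unconditionally, the own and foreign blocks of $v$ are independent. A block with $q\ge2$ coordinates is rotation invariant and has length distributed as $\chi_{q-1}$. Over this block,

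$$\mathbb E\prod_j|v_j|^{-1/4}=\big(\mathbb E|g_1|^{-1/4}\big)^q\,\frac{\mathbb E\chi_{q-1}^{-q/4}}{\mathbb E\chi_q^{-q/4}}\le C^q.$$

The ratio is bounded because $\mathbb E\chi_k^{-r}=2^{-r/2}\,\Gamma((k-r)/2)/\Gamma(k/2)$ for $r<k$.

By Markov's inequality and a Gaussian tail bound, we have $\prod_j|v_j|\ge C^{-d}$ and $|v|\le C\sqrt d$, except with probability $8^{-d}$. There are at most $4^{d+1}$ sets, so w.h.p. this holds for all of them.

The $d+1$ coefficients $-v_j/v_i$ then have absolute geometric mean at least $1/(C\sqrt d)$. By the arithmetic–geometric mean inequality, their cost is at least

$$(d+1)(C\sqrt d)^{-p}. \tag{15}$$

*Comparison.* Put $\omega=\sqrt d\,(1+1/d)^{-1/p}$. By (13) and (14), $x_i$ is misrepresented if $|g_i|<\omega/C$. For finite $s$, (13) and (15) show that it is not misrepresented if $|g_i|>C\omega$.

For $s>0$ we have $\omega=d^{1/2-1/s+o(1)}$, and for $s=0$ it is smaller than every power of $d$.

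- If $s<2/3$, then $d\omega\to0$, so w.h.p. no $|g_i|$ is below $C\omega$.
- If $2/3<s<2$, then $\omega\to0$ and $d\omega\to\infty$, so binomial concentration gives $W=\Theta(d\omega)$.
- If $s>2$, then $\omega$ grows polynomially, so w.h.p. every $|g_i|$ is below $\omega/C$. ∎
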